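# Stochastic Evolutionary Stability against Mutant Clouds: A Dimension Threshold for Invasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In games with random payoffs, the stability of a stochastic Nash equilibrium is decided by the mutants that tie with it. Unless every strategy ties, these mutants form a set of measure zero. We ask whether they still matter when mutants are continuously distributed. We consider an infinite population with independent, identically distributed fitness matrices whose entries are bounded and uniformly positive. The mutants form a cloud, by which we mean a positive Lipschitz density on a polytope of mixed strategies. We attach to the cloud an integer index $d$, a weighted codimension of its tied mutants. If $d\ge3$, the resident resists the cloud, even when each tied mutant would invade alone. If $d=2$, it resists whenever the first frequency-dependent coefficient is nonnegative on the tied mutants. If this coefficient is negative on all of them, a cloud of small initial frequency $q_0$ escapes locally almost surely, after a time $\exp(q_0^{-1+o(1)})$ for $d=2$ and $q_0^{-2+o(1)}$ for $d=1$. Stochastic evolutionary stability therefore protects against every cloud of index at least two. This fails at index one. We give a three-strategy game in which uniform clouds, arbitrarily close to a stochastically evolutionarily stable resident, drive it extinct almost surely from every positive initial frequency.

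## I. Introduction

Evolutionary stability is usually tested one mutant at a time. For random payoffs, this test was developed by Zheng *et al.* [1] and Feng *et al.* [2], and Li *et al.* [3] introduced the associated stochastic Nash equilibrium (SNE). Kroumi [4] recently determined which SNE are stochastically evolutionarily stable (SES). A rare mutant that is not a best reply declines exponentially. A tied mutant is governed by a first frequency-dependent coefficient $H$ and, when $H=0$, by a second-order coefficient $K$. Stability against a single mutant is thus settled on the set of best replies.

This set has measure zero unless it is the whole simplex. If the mutant strategies have a density, almost every mutant then has a negative invasion exponent, and one might expect $H$ and $K$ to be irrelevant. On the other hand, selection concentrates the mutants near the best replies, so one might expect the criterion of [4] to apply unchanged. We show that both expectations can fail.

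Selection on a continuum of strategies has been studied extensively in constant environments [5–7]. In a deterministic matrix game, an evolutionarily stable strategy is locally superior [8]. Its frequency therefore cannot decrease once it is close to one, whatever the mutants are. In a random environment without frequency dependence, a continuum of mixed strategies evolves like Cover's universal portfolio [9] and falls behind the best strategy by a power of time. The exponent is the learning coefficient of Watanabe [10]. Jin [11] used this coefficient to select among equally good parameters in Bayesian learning with finitely many actions. In our problem, the polynomial loss competes with a feedback that is proportional to the mutant frequency and vanishes with it. The same kind of competition gives the Fujita threshold and the associated life spans for semilinear heat equations [12,13].

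We study this competition in the exact recursion, for mutant densities that are positive and Lipschitz on a polytope. An index $d$ determines which invasion tests matter. For $d\ge3$, the SNE condition alone gives resistance. For $d=2$, the sign of $H$ matters, but $H\ge0$ suffices regardless of $K$. For $d=1$, even an SES can be displaced. We also obtain extinction exponents for $d\ge2$, and exit times for $d=1,2$ when $H$ is negative on the tied mutants.

## II. Model and the index of a cloud

Let $\Delta$ be the simplex of mixed strategies on $n\ge2$ actions, with vertices $e_1,\dots,e_n$. In generation $t$, strategy $y$ has fitness $y^{\mathsf T}A(t)p$ in a population with mean strategy $p$. Throughout, we make the assumptions of [4].

- **(A1)** The matrices $A(t)$ are independent copies of a random matrix $A$.
- **(A2)** Their entries lie in a fixed compact subinterval of $(0,\infty)$.
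- **(A3)** All individuals experience the same matrix in each generation.

The population is $\nu_t=(1-q_t)\delta_{x^*}+q_t\mu_t$. Here $x^*$ is the resident, $q_t$ is the total mutant frequency, and $\mu_t$ is the distribution of mutant strategies. If $\bar y_t$ is the mean of $\mu_t$, the population mean is $p_t=(1-q_t)x^*+q_t\bar y_t$. Reproduction in proportion to fitness gives

$$
\nu_{t+1}(dy)=\frac{y^{\mathsf T}A(t)p_t}{p_t^{\mathsf T}A(t)p_t}\,\nu_t(dy).\tag{1}
$$

When $\mu_0$ is a point mass, this is the recursion of [1,2,4]. We assume instead that $\mu=\mu_0$ is a *cloud*: it is supported on a full-dimensional convex polytope $\Pi\subseteq\Delta$, on which it has a strictly positive Lipschitz density $f$. The uniform distribution on $\Delta$ is an example.

The mutant odds $z_t=q_t/(1-q_t)$ satisfy

$$
z_t=z_0\int W_t\,d\mu,\qquad 
W_t(y):=\prod_{s<t}\frac{y^{\mathsf T}A(s)p_s}{x^{*\mathsf T}A(s)p_s},\tag{2}
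$$

and $\mu_t$ is proportional to $W_t\mu$. Let $\tau_\varepsilon=\inf\{t:q_t\ge\varepsilon\}$. We say that $x^*$ *resists* $\mu$ if, for every $\varepsilon\in(0,1)$,

$$
\lim_{q_0\to0}\mathbb P_{q_0}(\tau_\varepsilon=\infty,\ q_t\to0)=1.
$$

An SES is a resident that resists every point mass at a distinct strategy.

Write $\pi=x^{*\mathsf T}Ax^*$ and

$$
D(y):=\frac{(y-x^*)^{\mathsf T}Ax^*}{\pi},\qquad \lambda(y):=-\mathbb E[D(y)].
$$

The invasion exponent is $Q(y)=\mathbb E\log(1+D(y))$. The resident is an SNE if $Q\le0$ on $\Delta$, and its best replies then form the set $\mathrm{BR}=\{Q=0\}$. For $y\in \mathrm{BR}$, put

$$
H(y):=\mathbb E\,\frac{x^{*\mathsf T}Ay-y^{\mathsf T}Ay}{\pi},\qquad 
K(y):=\mathbb E\,\frac{(y^{\mathsf T}Ay)^2-(x^{*\mathsf T}Ay)^2}{2\pi^2}.
$$

We use two facts about an SNE from [4, Results 2 and 8]. First, $y\in\mathrm{BR}$ if and only if $D(y)=0$ a.s. Second, $x^*$ is SES if and only if every $y\in\mathrm{BR}\setminus\{x^*\}$ satisfies

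$$
H(y)>0\qquad\text{or}\qquad \bigl[H(y)=0\ \text{and}\ K(y)>0\bigr].\tag{3}
$$

Differentiating $Q$ at an SNE gives $\lambda\ge0$ on $\Delta$. Hence $\Phi:=\{y\in\Delta:\lambda(y)=0\}$ is a face of $\Delta$ containing $\mathrm{BR}$. Let $\Pi_0:=\Pi\cap\mathrm{BR}$ be the set of tied strategies in the cloud. The *index* of the cloud is

$$
d:=\operatorname{codim}\Pi_0+\operatorname{codim}(\Pi\cap\Phi),\tag{4}
$$

with codimensions taken in $\Delta$, and $d:=\infty$ if $\Pi_0$ is empty.

A direction in which mutants lose only through the variance of their relative fitness counts once in (4). A direction in which they lose in the mean counts twice. In a constant environment $\Phi=\mathrm{BR}$, so every finite index is even. Index zero occurs only when every strategy is a best reply, and we do not consider that case.

## III. Stability and time scales for mutant clouds

By time $t$, selection has removed most mutants except those with $|Q|$ of order at most $1/t$. These make up a fraction of order $t^{-d/2}$ of the cloud. Frequency dependence acts through the cumulative frequency

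$$
M_t:=\sum_{s<t}q_s .
$$

This suggests that convergence of $\sum t^{-d/2}$ should prevent invasion, as the first result confirms.

**Result 1.** *Let $x^*$ be an SNE and $\mu$ a cloud of index $d\ge3$. Then $x^*$ resists $\mu$. Moreover, for every $\varepsilon\in(0,1)$,*

$$
\lim_{q_0\to0}\mathbb P_{q_0}\Bigl(\tau_\varepsilon=\infty,\ \lim_{t\to\infty}\frac{\log q_t}{\log t}=-\frac d2\Bigr)=1.\tag{5}
$$

No condition on $H$ or $K$ is needed. At index two, the series diverges and a first-order condition appears.

**Result 2.** *Let $x^*$ be an SNE and $\mu$ a cloud of index $d=2$. If $H\ge0$ on $\Pi_0$, then $x^*$ resists $\mu$, and (5) holds.*

This includes clouds whose tied mutants have $H=0$ and $K<0$, although each of these escapes a.s. when introduced alone [4, Result 7]. The proof separates the loss of untied mutants from the competition among tied ones. Results 1 and 2 are proved in Appendix B.

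**Result 3.** *Let $x^*$ be an SNE and $\mu$ a cloud of index $d\in\{1,2\}$.*

*(i) Suppose that $H<0$ on $\Pi_0$. For every sufficiently small $\varepsilon>0$ and every $0<q_0<\varepsilon$, we have $\tau_\varepsilon<\infty$ a.s. As $q_0\to0$ with $\varepsilon$ fixed,*

$$
\frac{\log\tau_\varepsilon}{\log(1/q_0)}\to2\quad(d=1),\qquad
\frac{\log\log\tau_\varepsilon}{\log(1/q_0)}\to1\quad(d=2)\tag{6}
$$

*in probability.*

*(ii) If $H>0$ on $\Pi_0$, then $x^*$ resists $\mu$.*

Since $H(x^*)=0$, both hypotheses require $x^*\notin\Pi$. In part (i), the cloud invades although $Q(y)<0$ for $\mu$-almost every $y$. For comparison, a single tied mutant with $H<0$ has mean exit time $O(1/q_0)$ [4, Appendix A]. Part (ii) is a routine extension of the supermartingale argument in [4]. Appendix C gives both proofs.

## IV. Characterization of residents that resist every cloud

Define the index of the resident by taking $\Pi=\Delta$ in (4):

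$$
d(x^*):=\operatorname{codim}\mathrm{BR}+\#\{i:\lambda(e_i)>0\}.
$$

Every cloud has index at least $d(x^*)$.

**Result 4.** *Let $x^*$ be an SNE.*

*(i) If $d(x^*)\ge3$, then $x^*$ resists every cloud.*

*(ii) If $d(x^*)=2$, then $x^*$ resists every cloud if and only if $H\ge0$ on $\mathrm{BR}$.*

*(iii) If $x^*$ is SES, then it resists every cloud of index at least two.*

The resistance statements follow from Results 1 and 2 and criterion (3). For necessity in (ii), suppose that $H(y)<0$ for some $y\in\mathrm{BR}$, and let $\Pi=y+s(\Delta-y)$ with $0<s<1$. The same homothety maps $\mathrm{BR}$ onto $\Pi_0$ and $\Phi$ onto $\Pi\cap\Phi$. The uniform cloud on $\Pi$ therefore has index two. For small $s$, we have $H<0$ on $\Pi_0$, and Result 3(i) applies.

## V. Examples

### A. Invasion prevented by disadvantageous actions

Let $n=j+k+2$ with $j+k\ge1$. Against a population with mean $p$, give the resident action $e_n$ fitness $2$ and action $e_1$ fitness $2+e_1^{\mathsf T}p$. Let $j$ further actions have fitnesses $2\pm1$, with independent fair signs, and let the remaining $k$ actions have fitness $1$.

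The resident is an SNE whose best replies form the edge from $e_1$ to $e_n$. On this edge, $H(y)=-y_1^2/2$. Thus every distinct tied mutant invades, for all $j$ and $k$.

The uniform cloud on $\{y_1\ge1/2\}$ has index $j+2k$. For $(j,k)=(1,0)$, it escapes after $q_0^{-2+o(1)}$ generations. For $(2,0)$ and $(0,1)$, it needs $\exp(q_0^{-1+o(1)})$ generations. In every other case it is resisted.

### B. An SES displaced by a uniform cloud

Let $(\zeta_t,\xi_t)$ be independent and uniform on $\{(\pm1,0),(0,\pm1)\}$, and set

$$
A(t)=\begin{pmatrix}
2+\zeta_t&2+\zeta_t^2&2\\
2+\xi_t+\xi_t^2&2+\xi_t&2+\xi_t\\
2&2&2
\end{pmatrix},\qquad x^*=e_3.\tag{7}
$$

Actions 1 and 2 help each other, and both are exposed to fluctuations. For $y=(a,b,1-a-b)^{\mathsf T}$,

$$
Q(y)=\tfrac14\log(1-b^2/4),\qquad\lambda(y)=0.
$$

Hence $x^*$ is an SNE with $\mathrm{BR}=\{b=0\}$. On this edge, $H=0$ and $K=a^4/16$. By (3), $x^*$ is SES.

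**Result 5.** *In the game (7), fix $\omega\in(0,1/2]$ and let $\mu$ be uniform on $\{0\le a,b\le\omega\}$, a cloud of index one. For every $q_0\in(0,1)$, almost surely,*

$$
q_t\to1\qquad\text{and}\qquad p_t\to(\omega,\omega,1-2\omega)^{\mathsf T}.
$$

Thus the restriction on the index in Result 4(iii) cannot be removed. The resident disappears, and the mean strategy moves to the far corner of the cloud.

The mechanism can be described informally. A rare single mutant that uses action 2 declines exponentially, so it gives only a finite total amount of help to action 1. The cloud declines roughly like $t^{-1/2}$, and its members use action 2 with probability roughly $t^{-1/2}$. The help is then of order $1/t$ per generation and accumulates without bound. The difficulty is to show that the fluctuations responsible for $K>0$ cannot offset it. This is done in Appendix D.

## VI. Discussion

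The coefficients that decide stability against one mutant lose their influence as the index of a cloud increases. At index two, $H\ge0$ is enough and $K$ need not be tested. From index three on, $H$ need not be tested either. At index one, which requires a random environment, nearly tied mutants persist long enough to overturn an SES.

Several cases remain open. We have not classified individual clouds of index one or two on which $H$ is negative at some tied strategies but not at all of them. At index one, the case in which $H\ge0$ has zeros is also unclassified, and Result 5 shows that (3) is not the criterion there. The regularity of the cloud is used in our proofs, and we make no claim for arbitrary mutant distributions. Finally, the population is infinite. Demographic sampling could remove a cloud during the long period of rarity that precedes its invasion.

## Appendix A: Weight estimates

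In Appendices A–C, $x^*$ is an SNE. The symbols $c,C$ denote positive constants depending only on the game and the cloud, and $\asymp$ denotes comparison up to such constants. The symbol $\Lambda\ge1$ denotes an a.s. finite random variable that does not depend on $t$ or $y$. It may depend on $q_0$ and $\varepsilon$, but for fixed $\varepsilon$ its laws are tight in $q_0$. All three symbols may change from line to line. We write $\ell_t=\log\log(t+16)$ and $\mathcal F_t=\sigma(A(s):s<t)$.

The variables $D(y)$ span a finite-dimensional space of bounded random variables. Let the entries of the vector $Y$ be an orthonormal basis of this space in $L^2$. Then $D(y)=v(y)\cdot Y$ with $v$ affine, and $\mathrm{BR}=\{y\in\Delta:v(y)=0\}$. Put

$$
\rho(y):=\lambda(y)+|v(y)|^2 .
$$

Unless stated otherwise, assume that $\Pi_0\neq\varnothing$. Write $y=a+b$, where $a$ is the orthogonal projection of $y$ on the affine hull of $\Pi_0$. The functions $D,v,\lambda,\rho$ depend only on $b$. Let $\Gamma$ be the polytope of values taken by $b$ on $\Pi$, and let $\Pi_b=\{a:a+b\in\Pi\}$ be the slice at $b$. At $b=0$, this agrees with the earlier meaning of $\Pi_0$. Volumes are taken in the relevant affine spaces, with counting measure in dimension zero.

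**Lemma A.1.** *For $y=a+b\in\Pi$ and $0<\eta\le1$:*

*(i) $\operatorname{dist}(y,\Pi_0)\asymp|b|$ and $\rho(y)\asymp\lambda(y)+|b|^2$;*

*(ii) $\operatorname{vol}(\Pi_b\triangle\Pi_0)\le C|b|$;*

*(iii) $\operatorname{vol}\{b\in\Gamma:\rho\le\eta\}\asymp\mu\{\rho\le\eta\}\asymp\eta^{d/2}$.*

*Proof.* We use Hoffman's bound [14]. It states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities, with a constant depending only on their coefficient matrix. It gives

$$
|b|\le\operatorname{dist}(y,\Pi_0)\le C|v(y)|\le C|b|,
$$

which proves (i). It also bounds the Hausdorff distance between the convex sets $\Pi_b$ and $\Pi_0$ by $C|b|$, and Steiner's formula then gives (ii).

Let $e=\operatorname{codim}\Pi_0$ and $k=\operatorname{codim}(\Pi\cap\Phi)$. Near zero, $\Gamma$ coincides with an $e$-dimensional polyhedral cone. On this cone, $\lambda$ vanishes on a face of codimension $k$ and, by Hoffman's bound, is comparable to the distance from that face. For small $\eta$, rescaling by $\sqrt\eta$ shows that $\{b\in\Gamma:|b|^2\le\eta,\ \lambda\le\eta\}$ has volume comparable to $\eta^{e/2}\eta^{k/2}$. This gives the estimate on $\Gamma$. The estimate for $\mu$ follows from (ii) and the bounds on $f$. ∎

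Let $D_s(y)$ be the value of $D(y)$ in generation $s$. Define the weights without frequency dependence by

$$
W^\circ_t(y):=\prod_{s<t}(1+D_s(y)),\qquad \Xi_t:=\int_\Gamma W_t^\circ\,db.
$$

Neither depends on $q_0$.

**Lemma A.2.** *For $t\ge1$ and $y\in\Delta$,*

$$
W_t^\circ(y)\le\Lambda e^{C\ell_t-ct\rho(y)},\qquad 
W_t^\circ(y)\ge\Lambda^{-1}\ \text{ if }\rho(y)\le\frac1{t\ell_t}.\tag{A1}
$$

*Consequently,*

$$
\Lambda^{-1}(t\ell_t)^{-d/2}\le\Xi_t\le\Lambda e^{C\ell_t}t^{-d/2}.\tag{A2}
$$

*If $d=2$, then also*

$$
\sum_{s\le t}\Xi_s\le\Lambda\,\ell_t^3\log(t+16).\tag{A3}
$$

*Proof.* By the law of the iterated logarithm and the strong law, for all large $t$ and simultaneously for all $y$,

$$
\Bigl|\sum_{s<t}D_s(y)+t\lambda(y)\Bigr|\le C|v(y)|\sqrt{t\ell_t},\qquad
\frac t2|v(y)|^2\le\sum_{s<t}D_s(y)^2\le2t|v(y)|^2 .
$$

On the range of $D$, we have $x-Cx^2\le\log(1+x)\le x-cx^2$. These estimates give (A1) for large $t$, and $\Lambda$ absorbs the earlier times. Lemma A.1(iii) gives $\int_\Gamma e^{-ct\rho}db\le Ct^{-d/2}$, and both bounds in (A2) follow.

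For $d=2$, write $\Xi_t=\Xi_t'+\Xi_t''$, where $\Xi'_t$ is the integral over $\{\rho\le C_1\ell_t/t\}$. If $C_1$ is large, (A1) gives $\Xi''_t\le\Lambda/t$. Since $\mathbb EW_t^\circ\le1$, we have $\mathbb E\Xi_t'\le C\ell_t/t$. Hence $\sum_t\Xi_t/[\ell_t^3\log(t+16)]<\infty$ a.s., which implies (A3). ∎

We now restore frequency dependence. Put $R_t=\log(W_t/W_t^\circ)$ and $W^*_t=\max_{\Pi_0}W_t$.

**Lemma A.3.** *The function $R_t$ is $CM_t$-Lipschitz on $\Delta$, and $|R_t|\le CM_t$. For $t\ge1$ and $y\in\Pi$,*

$$
\Lambda^{-1}(1+M_t)^{-n}(t\ell_t)^{-d/2}W_t^*\le\frac{z_t}{z_0}\le Ce^{CM_t}\Xi_t,\tag{A4}
$$

$$
W_t(y)\le\Lambda W_t^*\exp\bigl(C\ell_t+CM_t^2/t-ct\rho(y)\bigr).\tag{A5}
$$

*Moreover, there is $c_0>0$ such that, for $\varepsilon\in(0,1)$,*

$$
z_0\sum_{s\le t}\Xi_s<c_0\varepsilon\quad\Longrightarrow\quad M_{t+1}<\varepsilon .\tag{A6}
$$

*Proof.* The gradient in $y$ of $\log(y^{\mathsf T}A(s)p_s)-\log(y^{\mathsf T}A(s)x^*)$ is $O(q_s)$, and $R_t(x^*)=0$. This proves the first assertion and the upper bound in (A4), which also holds at $t=0$.

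Let $y_0\in\Pi_0$ attain $W_t^*$. The homothety with center $y_0$ and ratio $1/(1+M_t)$ maps $\{y\in\Pi:\rho\le1/(t\ell_t)\}$ into itself. On the image, $W_t^\circ\ge1/\Lambda$ and $R_t\ge\log W_t^*-C$. Lemma A.1(iii) now gives the lower bound in (A4).

Comparing $y$ with its nearest point in $\Pi_0$ gives $R_t(y)\le\log W_t^*+CM_t\sqrt{\rho(y)}$. With (A1) and Young's inequality, this yields (A5).

Finally, $q_s\le Cz_0\Xi_s$ whenever $M_s\le1$, so (A6) follows by induction. ∎

We also use a standard martingale bound. Let $N_t$ be a martingale with $N_0=0$ and $|N_{t+1}-N_t|\le Cq_t$. By Hoeffding's lemma, $\exp(\pm N_t-\frac{C^2}{2}\sum_{s<t}q_s^2)$ are supermartingales. The maximal inequality gives

$$
|N_t|\le\Lambda+C\sum_{s<t}q_s^2\qquad\text{for all }t,\tag{A7}
$$

where $\Lambda$ has an exponential tail, uniformly in $q_0$.

Lastly, every $y\in\mathrm{BR}$ satisfies $(y-x^*)^{\mathsf T}A(t)x^*=0$. Therefore, uniformly over such $y$,

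$$
\frac{y^{\mathsf T}A(t)p_t}{x^{*\mathsf T}A(t)p_t}=1+q_t\frac{(y-x^*)^{\mathsf T}A(t)\bar y_t}{\pi(t)}+O(q_t^2),\tag{A8}
$$

where $\pi(t)=x^{*\mathsf T}A(t)x^*$. With $\bar A=\mathbb E[A/\pi]$, we have $H(y)=-(y-x^*)^{\mathsf T}\bar Ay$.

## Appendix B: Proof of Results 1 and 2

### 1. Index at least three

For $3\le d<\infty$, (A2) gives $\sum_t\Xi_t<\infty$ a.s. The event $\{z_0\sum_t\Xi_t<c_0\varepsilon\}$ thus has probability tending to one as $q_0\to0$. On this event, (A6) gives $M_t<\varepsilon$ for all $t$, so $\tau_\varepsilon=\infty$ and $W^*_t\ge e^{-C}$. Equations (A2) and (A4) then give $q_t=t^{-d/2+o(1)}$.

If $d=\infty$, then $\rho$ is bounded away from zero on $\Pi$. The proof of (A1) does not involve $\Pi_0$, so $\sup_\Pi W_t^\circ$ decays exponentially. The upper bound in (A4) and implication (A6) hold with this supremum in place of $\Xi_t$. The same argument gives exponential extinction. ∎

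### 2. Index two

Let

$$
\Psi_t:=\int_{\Pi_0}fW_t\,da,\qquad \tilde y_t:=\frac1{\Psi_t}\int_{\Pi_0}a\,fW_t\,da\in\Pi_0 ,
$$

and fix $\gamma=1/(12n)$.

**Lemma B.1.** *Suppose that $d=2$. At every time $t\ge1$ with $M_t\le t^\gamma$,*

$$
\Bigl|\frac{z_t}{z_0\Xi_t\Psi_t}-1\Bigr|+|\bar y_t-\tilde y_t|\le\Lambda t^{-1/4}.\tag{B1}
$$

*Proof.* Let $\varphi$ be the constant $1$ or a coordinate function, and put

$$
I(b)=\int_{\Pi_b}(\varphi fe^{R_t})(a+b)\,da .
$$

Then $\int\varphi W_t\,d\mu=\int_\Gamma W_t^\circ I\,db$.

On $\Pi_b\cap\Pi_0$, the integrands of $I(b)$ and $I(0)$ differ by at most $C(1+M_t)|b|e^{CM_t|b|}W_t^*$. On $\Pi_b\triangle\Pi_0$, the relevant integrand is at most $Ce^{CM_t|b|}W_t^*$, by Lemma A.1(i). Integrating within distance $1/(1+M_t)$ of a maximizer shows that $\Psi_t\ge c(1+M_t)^{1-n}W_t^*$. With Lemma A.1(ii), we obtain

$$
|I(b)-I(0)|\le C(1+M_t)^n|b|e^{CM_t|b|}\Psi_t .
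$$

Since $M_t\le\sqrt t$ and $|b|\le C\sqrt\rho$, (A1) and Lemma A.1(iii) give

$$
\int_\Gamma|b|e^{CM_t|b|}W_t^\circ\,db\le\Lambda e^{C\ell_t}t^{-3/2}.
$$

Using $(1+M_t)^n\le Ct^{1/12}$ and the lower bound in (A2), we conclude that

$$
\Bigl|\int\varphi W_t\,d\mu-\Xi_tI(0)\Bigr|\le\Lambda t^{-1/4}\Xi_t\Psi_t .
$$

The choice $\varphi=1$ bounds the first term in (B1). Taking ratios bounds the second when $\Lambda t^{-1/4}\le1/2$. At other times, the second bound holds because $\Delta$ is bounded. ∎

*Proof of Result 2.* Assume that $z_0\le\gamma^2$, and define

$$
\sigma:=\inf\{t:q_t>\sqrt{z_0}\,(t+1)^{\gamma-1}\}\ge1 .
$$

For $1\le t\le\sigma$, we have $M_t\le t^\gamma$, so (B1) applies.

The ratio $\Psi_{t+1}/\Psi_t$ is the left side of (A8) at $y=\tilde y_t$. In particular, it is $1+O(q_t)$. For $t<\sigma$,

$$
\mathbb E\Bigl[\log\frac{\Psi_{t+1}}{\Psi_t}\Bigm|\mathcal F_t\Bigr]\le-q_tH(\tilde y_t)+\Lambda q_t(t+1)^{-1/4}+Cq_t^2 .
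$$

The first term is nonpositive. The sums of $q_t(t+1)^{-1/4}$ and $q_t^2$ over $t<\sigma$ are bounded by a constant. Applying (A7) to the martingale part gives $\Psi_t\le\Lambda$ for $t\le\sigma$. By (B1) and (A2),

$$
q_t\le\Lambda z_0\Xi_t\le\Lambda z_0(t+1)^{\gamma-1}\qquad(t\le\sigma).\tag{B2}
$$

If $\sigma<\infty$, then (B2) at $t=\sigma$ forces $\Lambda\sqrt{z_0}>1$. Tightness of $\Lambda$ gives $\mathbb P_{q_0}(\sigma=\infty)\to1$.

On $\{\sigma=\infty\}$, there is no exit if $\sqrt{z_0}<\varepsilon$, and $q_t\le t^{-1+o(1)}$ by (B2) and (A2). For the reverse bound, (B1) gives

$$
\frac1{\Psi_{t+1}}-\frac1{\Psi_t}\le\frac{Cq_t}{\Psi_t}\le\Lambda\Xi_t .
$$

By (A3), $\Psi_t\ge t^{-o(1)}$. Equations (B1) and (A2) now yield $q_t\ge t^{-1-o(1)}$. ∎

## Appendix C: Proof of Result 3

### 1. Escape and exit times

Let $h=-\max_{\Pi_0}H>0$. We test the cloud against its own time average, a classical device for replicator equations [8]. The constants $c,C$ below do not depend on $\varepsilon$.

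For $1\le t\le\tau_\varepsilon$, we have $M_t\le\varepsilon t$. Dividing (A5) by the lower bound in (A4) gives, for a sufficiently large constant $C_1$,

$$
\mu_t\{\rho\ge C_1\varepsilon^2\}\le\Lambda t^Ce^{-c\varepsilon^2t}.
$$

By Lemma A.1(i) and convexity of $\Pi_0$, it follows that $\operatorname{dist}(\bar y_t,\Pi_0)\le C\varepsilon+\Lambda(t+1)^{-2}$. Using convexity again, we find $\hat y_t\in\Pi_0$ with

$$
\Bigl|\sum_{s<t}q_s\bar y_s-M_t\hat y_t\Bigr|\le C\varepsilon M_t+\Lambda .
$$

By (A8), simultaneously for all $y\in\Pi_0$,

$$
\log W_t(y)=(y-x^*)^{\mathsf T}\Bigl(\bar A\sum_{s<t}q_s\bar y_s+N_t\Bigr)+O(\varepsilon M_t),
$$

where $N_t=\sum_{s<t}q_s(A(s)/\pi(s)-\bar A)\bar y_s$ is a vector martingale. Estimate (A7) gives $|N_t|\le\Lambda+C\varepsilon M_t$. Taking $y=\hat y_t$, we obtain, for sufficiently small $\varepsilon\le1/2$,

$$
\log W^*_t\ge(h-C\varepsilon)M_t-\Lambda\ge\frac h2M_t-\Lambda .
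$$

Substitution in (A4) gives

$$
q_te^{-hM_t/4}\ge\Lambda^{-1}z_0(t\ell_t)^{-d/2}\qquad(1\le t<\tau_\varepsilon).
$$

Since $q_t=M_{t+1}-M_t\le1$, the sum of the left side is bounded by a constant. Therefore

$$
z_0\sum_{1\le t<\tau_\varepsilon}(t\ell_t)^{-d/2}\le\Lambda .\tag{C1}
$$

The full series diverges for $d\le2$, so $\tau_\varepsilon<\infty$ a.s. In the other direction, (A6) implies

$$
z_0\sum_{t\le\tau_\varepsilon}\Xi_t\ge c_0\varepsilon .\tag{C2}
$$

Write $\tau=\tau_\varepsilon$, which tends to infinity in probability by (C2). Combining (C1) and (C2) with (A2) and (A3) gives

$$
\frac{\sqrt{\tau/\ell_\tau}}{\Lambda}\le\frac1{z_0}\le\Lambda\sqrt\tau\,e^{C\ell_\tau}\quad(d=1),\qquad
\frac{\log\tau}{\Lambda\ell_\tau}\le\frac1{z_0}\le\Lambda\ell_\tau^3\log(\tau+16)\quad(d=2).
$$

Taking logarithms and using tightness proves (6). ∎

### 2. Resistance when $H>0$

Let $h=\min_{\Pi_0}H>0$ and write $z_{t+1}/z_t=1+X_t$. Expanding in $q_t$ gives $X_t=D_t(\bar y_t)+q_tB_t(\bar y_t)+O(q_t^2)$. Here $B_t$ is uniformly bounded and Lipschitz, and $\mathbb EB_t=-H$ on $\Pi_0$. Using $\sqrt{1+x}\le1+x/2-cx^2$ on the range of $X_t$, we obtain

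$$
\mathbb E\bigl[\sqrt{1+X_t}\mid\mathcal F_t\bigr]\le1-c\rho(\bar y_t)-\frac h2q_t+Cq_t\sqrt{\rho(\bar y_t)}+Cq_t^2\le1-\frac h4q_t
$$

for $q_t<\varepsilon$ and $\varepsilon$ small. Thus $\sqrt{z_{t\wedge\tau_\varepsilon}}$ is a supermartingale, and $\mathbb P_{q_0}(\tau_\varepsilon<\infty)\le\sqrt{z_0/\varepsilon}$. Summing the drift shows that $\sum_{t<\tau_\varepsilon}q_t\sqrt{z_t}$ has finite mean. Hence $q_t\to0$ a.s. on nonexit. ∎

## Appendix D: Proof of Result 5

In this appendix, $a,b\in[0,\omega]$ are the coordinates of Section V B. Write $p_t=(\alpha_t,\beta_t,1-\alpha_t-\beta_t)^{\mathsf T}$, and put

$$
\hat\alpha_t=\sum_{s<t}\alpha_s,\qquad\hat\beta_t=\sum_{s<t}\beta_s,\qquad
\chi_t=\frac{\zeta_t\alpha_t+\zeta_t^2\beta_t}2,\qquad\chi_t'=\frac{\xi_t+\xi_t^2\alpha_t}2 .
$$

Since $\zeta_t\xi_t=0$, the weights factorize:

$$
W_t=U_t(a)V_t(b),\qquad U_t(a)=\prod_{s<t}(1+a\chi_s),\qquad V_t(b)=\prod_{s<t}(1+b\chi'_s).
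$$

Thus $\mu_t$ is a product measure, and $z_t=z_0\omega^{-2}\int U_t\int V_t$. If $\bar a_t,\bar b_t$ are its means, then $\alpha_t=q_t\bar a_t$ and $\beta_t=q_t\bar b_t$. Both lie in $(0,\omega]$, so $\chi_t,\chi_t'\in[-1/2,3/4]$.

We first estimate the two factors. We then show that $\hat\alpha_t$ exceeds $\sqrt t\log t$ infinitely often, and finally that this forces fixation.

### 1. Estimates for the factors

**Lemma D.1.** *Let $U(a)=\prod_s(1+a\chi_s)$ be a finite product with $\chi_s\in[-1/2,3/4]$. Put $\Theta=\sum\chi_s$ and $J=1+\sum\chi_s^2$. Let $a^*$ maximize $U$ on $[0,\omega]$, let $g=\log U(a^*)\ge0$, and let $\bar a$ be the mean of the density proportional to $U$ on this interval. With constants depending only on $\omega$:*

*(i) $a^*\ge\min\{\omega,3\Theta/(4J)\}$, $\ a^*(J-1)\le2\Theta^+$, and $(a^*)^2J\le4g+1$;*

*(ii) $\Theta\le g/\omega+2\sqrt{gJ}$;*

*(iii) $|\bar a-a^*|\le\sqrt{3/J}$ and $\bar a\ge c/(\sqrt J+\Theta^-)$;*

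*(iv) $ce^g/(\sqrt J+\Theta^-+g)\le\int_0^\omega U\le Ce^g/\sqrt J$.*

*Proof.* Let $\psi=\log U$. Since $3/4\le1+a\chi_s\le11/8$,

$$
\psi(0)=0,\qquad \psi'(0)=\Theta,\qquad\psi'(a)\ge\Theta-\tfrac43aJ,\qquad\tfrac12(J-1)\le-\psi''\le2(J-1).
$$

In particular, $\psi(a)\le g-(J-1)(a-a^*)^2/4$. These facts give (i) and the upper bound in (iv). For (ii), use $g\ge a\Theta-a^2J$ at $a=\min\{\omega,\sqrt{g/J}\}$, or let $a\downarrow0$ if $g=0$.

Integration by parts gives $-\int(a-a^*)\psi'U\le\int U$, while $-(a-a^*)\psi'(a)\ge(J-1)(a-a^*)^2/2$. Since also $|a-a^*|\le1/2$, the mean of $(a-a^*)^2$ is at most $3/J$. Next, let $a_0=\omega/(\sqrt J+\Theta^-)$. The lower bound on $\psi'$ gives $U(a+a_0/2)\ge cU(a)$ for $a\le a_0/2$. Hence $[a_0/2,\omega]$ has probability at least $c$, which completes (iii).

Finally, concavity gives $|\psi'(a^*)|\le\Theta^-+g/\omega$. Thus $\psi\ge g-C$ on an interval of length $c/(\sqrt J+\Theta^-+g)$, which completes (iv). ∎

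Write $\Theta_t,J_t,g_t,a_t^*$ for these quantities for $U_t$, and $\Theta'_t,J'_t,g'_t,b_t^*$ for $V_t$. Put $G_t=g_t+g'_t$. Decompose $\Theta_t=N_t+P_t$ and $\Theta_t'=S_t+P_t'$, where

$$
N_t=\tfrac12\sum_{s<t}\zeta_s\alpha_s,\quad P_t=\tfrac12\sum_{s<t}\zeta_s^2\beta_s,\quad S_t=\tfrac12\sum_{s<t}\xi_s,\quad P'_t=\tfrac12\sum_{s<t}\xi_s^2\alpha_s .
$$

We use four almost-sure facts.

1. A sum of uniformly bounded, nonnegative, adapted variables and the sum of their conditional means either both converge or have ratio tending to one [15]. For $P_t$, $P'_t$, $J_t-1$ and $J'_t-1$, the sums of conditional means are $\hat\beta_t/4$, $\hat\alpha_t/4$, $\sum_{s<t}(\alpha_s^2+\beta_s^2)/8$ and $\sum_{s<t}(1+\alpha_s^2)/8$. In particular, $t/9\le J_t'\le t/6$ for large $t$.
2. A martingale with bounded increments and predictable variation $T_t$ converges if $T_\infty<\infty$, and is $O(\sqrt{T_t\log\log T_t})$ otherwise [16]. With the first fact, this gives $N_t^2=O(J_t\log\log(J_t+16))$ and $S_t^2=O(t\ell_t)$.
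3. For fixed $\delta\in(0,1)$, Strassen's law of the iterated logarithm [17] gives $(S_u-S_s)^2\le\delta s\ell_s$ whenever $s$ is large and $s\le u\le(1+\delta)s$.
4. For fixed $\delta>0$, the proportion of times in $[s,(1+\delta)s]$ with $\zeta=1$ tends to $1/4$.

The rest of the proof is deterministic on the event where these facts hold. Constants, including those implicit in $\lesssim$, may now depend on the realization and on $q_0$.

Put $\Omega_t=J_t\log t$. Write $X_t\preceq Z_t$ if, for every $\eta>0$, there is a constant $\Lambda$ such that $X_t\le\Lambda\Omega_t^\eta Z_t$ for all $t\ge3$. Since $P_t,P_t'\ge0$, we have $\Theta_t^-\le|N_t|\preceq\sqrt{J_t}$ and $(\Theta_t')^-\preceq\sqrt t$. Lemma D.1 therefore gives

$$
\frac{e^{G_t}}{(1+G_t)^2\sqrt{tJ_t}}\preceq z_t\preceq\frac{e^{G_t}}{\sqrt{tJ_t}},\qquad
\frac1{J_t}\preceq\bar a_t^2\preceq\frac{1+G_t}{J_t},\qquad
\frac1t\preceq\bar b_t^2\preceq\frac{1+G_t}t .\tag{D1}
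$$

Using $\min\{z_t,1\}/2\le q_t\le z_t$, the bound $J_t\le t$, and Lemma D.1(ii), we deduce

$$
\alpha_t\succeq\min\Bigl\{\frac{e^{G_t}}{(1+G_t)^2J_t\sqrt t},\frac1{\sqrt{J_t}}\Bigr\},\qquad\beta_t\succeq\frac1{t\sqrt{J_t}},\tag{D2}
$$

$$
\frac{\alpha_t^2+\beta_t^2}{\beta_t}\preceq\frac{e^{G_t}(1+G_t)}{J_t^{3/2}},\qquad P_t\preceq(1+G_t)\sqrt{J_t}.\tag{D3}
$$

Parts (i) and (iii) also give $\beta_t\lesssim(\sqrt t\log t+\hat\alpha_t)/t$. Hence

$$
J_t\le1+\hat\alpha_t+\hat\beta_t\lesssim(\sqrt t+\hat\alpha_t)\log t .\tag{D4}
$$

### 2. Crossing the threshold

The next lemma shows that $G$ cannot fall quickly, and that $J$ can become large only if $G$ is large.

**Lemma D.2.** *For a sufficiently small fixed $\delta\in(0,1/2)$, the following hold.*

*(i) If $s$ is large, $s\le u\le(1+\delta)s$, and $J_u\le(1+\delta)J_s$, then*

$$
G_u\ge0.99\,G_s-0.001\log\Omega_s .
$$

*(ii) If $u$ is large and $J_u\ge(\log u)^{0.4}$, there is $w\le u$ such that $J_u\le(1+\delta)J_w$ and $G_w\ge1.95\log J_u$.*

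*Proof.* For (i), evaluate $U_u$ at $a_s^*$. Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, monotonicity of $P$, and Lemma D.1(i). This gives

$$
\begin{aligned}
g_u&\ge g_s-a_s^*|N_u-N_s|-(a_s^*)^2(J_u-J_s)\\
&\ge g_s-2\sqrt\delta\,(4g_s+1)-\frac{(N_u-N_s)^2}{\sqrt\delta\,J_s}.
\end{aligned}
$$

The last term is $o(\log\Omega_s)$. Since $J'_u-J'_s\le\delta s\le9\delta J_s'$, the same calculation gives

$$
g_u'\ge g_s'-10\sqrt\delta\,(4g_s'+1)-9\sqrt\delta\,\ell_s .
$$

Adding the two inequalities and choosing $\delta$ small proves (i).

For (ii), note that $\Omega_u\le J_u^{3.5}$. Let $s$ be the first time with $(1+\delta)J_s\ge J_u$. Since $J$ has bounded increments and $J_u$ is large, we have $J_u-J_s\ge\delta J_u/2$. Moreover,

$$
J_{w+1}-J_w\le(P_{w+1}-P_w)\frac{\alpha_w^2+\beta_w^2}{\beta_w}.
$$

Sum over $s\le w<u$, apply (D3), and put $G^{\max}=\max_{s\le w\le u}G_w$. For every $\eta>0$, we obtain

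$$
J_u^2\lesssim\Omega_u^\eta\,e^{G^{\max}}(1+G^{\max})^2 .
$$

Taking $\eta$ small gives $G^{\max}\ge1.95\log J_u$ for large $u$. ∎

**Lemma D.3.** *We have $\hat\alpha_t>\sqrt t\log t$ for infinitely many $t$.*

*Proof.* Suppose that $\hat\alpha_t\le\sqrt t\log t$ for all large $t$. Then (D4) gives $J_t\lesssim\sqrt t\,(\log t)^2$. We first show that

$$
\kappa:=\limsup_{t\to\infty}\frac{\log J_t}{\log\log t}\le\frac12 .\tag{D5}
$$

Take a large $t$ with $J_t\ge(\log t)^{1/2}$, and let $w\le t$ be the time given by Lemma D.2(ii). This time is large because $J_w\ge J_t/2$ is large.

Every $u\in[w,(1+\delta)w]$ satisfies $J_u\ge(\log u)^{0.4}$. Apply Lemma D.2(ii) to $u$, obtaining a time $w'\le u$, and put $s=\max\{w,w'\}$. Whether $s=w$ or $s=w'$, we have

$$
s\le u\le(1+\delta)s,\qquad J_u\le(1+\delta)J_s,\qquad G_s\ge1.94\log J_u .
$$

Since $\Omega_s\le J_u^{3.5}$, Lemma D.2(i) gives $G_u\ge1.9\log J_u$. By (D2),

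$$
\alpha_u\ge\min\{J_u^{0.8}u^{-1/2},\,u^{-0.3}\}\gtrsim\frac L{\sqrt w},\qquad L:=\min\{J_w^{0.8},w^{0.2}\},
$$

throughout $[w,(1+\delta)w]$.

Summing over this interval gives $\hat\alpha_{2w}\gtrsim L\sqrt w$, so $L\lesssim\log w$. Thus $L=J_w^{0.8}$ and $J_t\lesssim(\log t)^{1.25}$. In particular, $\kappa<\infty$. At times with $\zeta_u=1$, we have $\chi_u\ge\alpha_u/2$. Summing squares over the same interval therefore gives

$$
J_{2t}\gtrsim L^2\gtrsim J_t^{1.6}.
$$

If $\kappa>1/2$, we can apply this along a sequence realizing the upper limit. It gives $\kappa\ge1.6\kappa$, which is impossible. This proves (D5).

We now have $J_t\le(\log t)^{0.6}$ for large $t$. By (D2), $\beta_t\ge t^{-1}(\log t)^{-1/3}$, and hence $P_t\gtrsim(\log t)^{2/3}$. The second estimate in (D3) forces $G_t\ge(\log t)^{1/3}$ for large $t$. Then (D2) gives $\alpha_t\ge(\log t)^2/\sqrt t$. Summing contradicts the assumed bound on $\hat\alpha_t$. ∎

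### 3. Fixation and the limiting strategy

Let $t$ be large with $\hat\alpha_t\ge\sqrt t\log t$. Then $\Theta_t'\ge\sqrt t\log t/5$, so Lemma D.1(ii) gives $g_t'\gtrsim(\log t)^2$. By (D1), $z_t\ge t$. If also $\hat\alpha_t\le2t^{0.6}$, then (D1) and (D4) give

$$
\alpha_t\ge t^{-1/3}.
$$

This exceeds the one-step increments of both $\sqrt t\log t$ and $t^{0.6}$. Starting from a sufficiently late time given by Lemma D.3, induction shows that $\hat\alpha_t\ge\sqrt t\log t$ from then on. Since $\sum_{s<t}s^{-1/3}$ has order $t^{2/3}$, the sequence $\hat\alpha_t$ eventually exceeds $t^{0.6}$, and by the same induction it stays above $t^{0.6}$. In particular, $z_t\ge t$ for all large $t$, and $q_t\to1$.

We now have $\Theta_t'=(1/4+o(1))\hat\alpha_t$ and $J'_t\le t/6$. As $t^{-0.4}\le\hat\alpha_t/t\le\omega$, parts (i) and (iii) of Lemma D.1 give

$$
\beta_t\ge(1-o(1))\,\hat\alpha_t/t .\tag{D6}
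$$

Consequently, $\hat\beta_t\gtrsim t^{0.6}$ and $J_t\to\infty$. It follows that $\Theta_t=(1/4+o(1))\hat\beta_t$. Since $\alpha_t,\beta_t\le1/2$, we also have $J_t\le(1/16+o(1))(\hat\alpha_t+\hat\beta_t)$. The same lemma gives

$$
\alpha_t\ge\min\Bigl\{\omega,\frac{3\hat\beta_t}{\hat\alpha_t+\hat\beta_t}\Bigr\}-o(1).\tag{D7}
$$

For large $T$ and $2T\le t\le4T$, (D6) yields $\hat\beta_t\ge\hat\alpha_T/2$. If $\hat\alpha_{4T}\le8\hat\alpha_T$, then (D7) bounds $\alpha_t$ below by a positive constant on this interval. Hence

$$
\hat\alpha_{4T}\ge\min\{8\hat\alpha_T,cT\}.
$$

Iteration shows that $m:=\liminf\hat\alpha_t/t$ is positive.

By (D6), $\liminf\beta_t\ge m$. Since $\hat\alpha_t+\hat\beta_t\le t$, (D7) gives

$$
m\ge\liminf\alpha_t\ge\min\{\omega,3m\}.
$$

Thus $m=\omega$. As $\alpha_t,\beta_t\le\omega$, both converge to $\omega$. ∎
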